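\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}

\title{On the Complexity of Uniform Constraint Sampling\\ for Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the constraint evaluations needed to minimize a known strongly convex function subject to $m$ smooth convex constraints. Constraints are sampled uniformly, the dimension is unrestricted, and computation between evaluations is free. Suppose that the strong convexity, smoothness and gradient growth parameters and the bound on each Lagrange multiplier are constants. Then, up to logarithmic factors, $m^{5/4}$ evaluations are necessary and sufficient to bring the objective gap and the total violation below any $\epsilon\le1$. The upper bound removes the factor $1/\sqrt{\epsilon}$ from the complexity stated for the softplus penalty method, by smoothing only some of the constraints. The lower bound holds for every randomized method whose sequence of constraint indices does not depend on the instance.
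\end{abstract}

\section{Introduction}

We are concerned with problems of the form
\begin{equation}\label{eq:problem}
F^*:=\min_{x\in\bbR^n}\ F(x)=\frac1\ell\sum_{j=1}^{\ell}f_j(x)+\psi(x)
\quad\text{s.t.}\quad a_i(x)\le0,\ \ i=1,\dots,m,
\end{equation}
where the $f_j$ and $a_i$ are smooth and convex, $\psi$ is closed and convex, and $F$ is $\mu$-strongly convex. When $m$ is large, it is natural to evaluate one randomly chosen constraint per step. Let $L_a$ be the smoothness constant of the constraints, let $\xi$ bound each Lagrange multiplier, and set $\kappa=\xi L_a/\mu$. If the multipliers were known, the Lagrangian would be a smooth finite sum, and $\tilde O(m+m\sqrt\kappa)$ uniformly sampled evaluations would minimize it.

\citet{li2023}, extending \citet{li2022}, replace the constraints by softplus penalties and apply accelerated SVRG. They state a complexity proportional to $m^{5/4}/\sqrt{\mu\epsilon}$ for a violation of $\epsilon$ in the $2$-norm. For $\kappa=1$ this exceeds the finite-sum rate by two factors, $1/\sqrt\epsilon$ and $m^{1/4}$. We ask whether either factor is needed.

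We show that the first can be removed and that, for uniform sampling, the second cannot. We measure violation in the $1$-norm and count only constraint evaluations. Let $C_0$ be the gradient growth constant of Assumption~\ref{as:con}, and let $\chi=\xi C_0/(\mu\epsilon)$. Every method whose index sequence is independent of the instance needs
\[
\Omega\left(m\cdot\min\left\{(m\kappa)^{1/4},\ (m\chi)^{1/3},\ (m/\log m)^{1/3}\right\}\right)
\]
evaluations, once the minimum exceeds a constant (Section~\ref{sec:lower}). The hard instances have very large dimension and a polyhedral $\psi$, which is given to the method. Conversely, uniform sampling achieves $\tilde O(m+m(m\kappa)^{1/4}+m\sqrt\kappa)$, and a variant attains the term $m(m\chi)^{1/3}$ (Section~\ref{sec:upper}). At high accuracy the complexity is therefore $\tilde\Theta(m^{5/4}\kappa^{1/4})$ whenever $C/m\le\kappa\le m^{1/3}$, for a universal constant $C$. The algorithm uses a softplus penalty that is much smoother than the target accuracy would normally allow. It then gives an exact penalty to the constraints responsible for the resulting bias. Between evaluations it solves convex problems built from $F$ and stored linearizations, so we make no claim about arithmetic cost.

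Other methods that sample constraints also have a polynomial dependence on $1/\epsilon$, under somewhat different assumptions \citep{cotter2016,mishchenko2018,rajoriya2025}. The closest method with a logarithmic dependence is that of \citet{zhang2022}, which also solves linearized subproblems. It uses $\tilde O(1+\sqrt{m\kappa})$ full passes, or $\tilde O(m^{3/2})$ evaluations for $\kappa=1$. The finite-sum lower bounds of \citet{woodworth2016} and \citet{lan2018} correspond to $m+m\sqrt\kappa$, which is linear in $m$ for $\kappa=1$. For the maximum of smooth functions, \citet{carmon2021,carmon2024} give lower and upper bounds in which the number of passes is the cube root of a condition number. Their lower bound puts each link of a chain into a single function. That function then carries a large multiplier, which is what the bound $\xi$ excludes.

Section~\ref{sec:lower} describes the model and proves the lower bound. Section~\ref{sec:upper} introduces a partially smoothed penalty reformulation (Section~\ref{sub:reform}) and shows how to solve it with uniform samples (Section~\ref{sub:alg}).

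\section{Constraint Sampling Model}\label{sec:lower}

We work with the strongly convex problems of \citet{li2023}. Write $t^+=\max(0,t)$, $A(x)=(a_i(x))_{i}$ and $\bar A(x)=(a_i(x)^+)_{i}$. Norms without a subscript are Euclidean.

\begin{assumption}\label{as:obj}
The function $F:\bbR^n\to\bbR\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:con}
There are constants $L_a,C_0,\xi>0$ and $C_1\ge0$ such that:
\begin{enumerate}
\item each $a_i$ is convex and $L_a$-smooth on $\bbR^n$;
\item $\|\nabla a_i(x)\|^2\le C_0+C_1|a_i(x)|$ for all $x$ and $i$;
\item some point in the domain of $F$ is strictly feasible, and \eqref{eq:problem} has a Lagrange multiplier vector $\lambda^*$ with $\|\lambda^*\|_\infty\le\xi$.
\end{enumerate}
\end{assumption}

\begin{definition}
A point $x$ is an \emph{$\epsilon$-solution} if $\|\bar A(x)\|_1\le\epsilon$ and $F(x)-F^*\le\xi\epsilon$.
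\end{definition}

A method is given $F$, $\epsilon$ and the constants above. A \emph{query} is a pair $(i,x)$ with $x\in\bbR^n$ arbitrary, and its answer is $(a_i(x),\nabla a_i(x))$. Memory and computation are unrestricted. We restrict only the choice of indices, in the spirit of \citet{arjevani2017}.

\begin{definition}
A randomized method is \emph{oblivious} if its index sequence $i_1,i_2,\dots$ depends only on its random seed and on $m,n,\epsilon$ and the constants in Assumptions~\ref{as:obj} and~\ref{as:con}. It is \emph{uniform} if, moreover, these indices are independent and uniform on $\{1,\dots,m\}$. Query points and the output may depend on $F$, the seed and all earlier answers.
\end{definition}

Cyclic order, random reshuffling and SVRG with a fixed schedule are oblivious. A uniform method can perform a full pass at any moment by querying the same point until every index has appeared, which takes $O(m\log m)$ queries in expectation.

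\subsection{Bounds for Oblivious Methods}

The hard instances use secret sharing based on linear codes \citep{massey1993}. For a word in $\{0,1\}^{b+k}$, call the first $b$ bits its \emph{label} and the last $k$ bits its \emph{shares}.

\begin{lemma}\label{lem:code}
If $b\ge1$ and $k\ge100b$, there is a set $\mathcal C\subset\{0,1\}^{b+k}$ with the following properties.
\begin{enumerate}
\item Two words of $\mathcal C$ with different labels differ in at least $0.09k$ shares.
\item The label of a uniformly random word of $\mathcal C$ is uniform, even conditionally on any fixed set of at most $k/20$ shares.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k'=b+k$, and take a random subspace of $\mathbb F_2^{k'}$ of dimension $\lfloor k'/2\rfloor$. A given nonzero word lies in it or in its dual with probability at most $2\cdot2^{-(k'-1)/2}$. At most $2^{0.47k'}$ words have weight at most $k'/10$. As $k'>100$, some subspace $\mathcal C$ and its dual both have minimum distance above $k'/10$. The first property follows from $k'/10-b\ge0.09k$. The dual distance implies that any set of at most $k'/10$ coordinates is uniformly distributed, and $b+k/20\le k'/10$.
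\end{proof}

We can now state the main result. Recall that $\kappa=\xi L_a/\mu$ and $\chi=\xi C_0/(\mu\epsilon)$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $m\ge2$ and $\mu,\xi,L_a,C_0,\epsilon>0$, and suppose that
\[
T:=\left\lfloor c\min\left\{(m\kappa)^{1/4},\ (m\chi)^{1/3},\ (m/\log m)^{1/3}\right\}\right\rfloor\ge1 .
\]
For every oblivious method that makes at most $T\lfloor m/500\rfloor$ queries, there is an instance of \eqref{eq:problem} on which it returns an $\epsilon$-solution with probability at most $1/10$. The instance satisfies Assumptions~\ref{as:obj} and~\ref{as:con} with $C_1=0$. Its objective is $\frac\mu2\|x\|^2+\psi(x)$ with $\psi$ polyhedral, and its dimension is $m^{O(T)}$.
\end{theorem}

We first explain the construction and the origin of the exponent.

\begin{remark}
The solution is the end of a hidden path of length $T$ in a tree. Each step of the path is enforced by $k$ constraints together, which keeps the multipliers small, and enforcing it requires $k\kappa\gtrsim T^2$. These constraints hold shares of the name of the next node, so a constant fraction of them must be read. For an oblivious method this costs $\Omega(m)$ queries. Two paths that have diverged share about $(Tk)^2/m$ constraints by chance, and this number must be small compared with $k$. The two requirements together allow $T\approx(m\kappa)^{1/4}$.
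\end{remark}

\begin{proof}
Set $k=\lfloor m/(10^4T^2)\rfloor$, $b=\lceil\log_2(10^8m^5)\rceil$ and $\gamma=1/(200T)$. If $c$ is small enough, then
\begin{equation}\label{eq:params}
k\ge300bT,\qquad k\kappa\ge10^6T^2,\qquad k\chi\ge10^6T .
\end{equation}
Fix $\mathcal C$ from Lemma~\ref{lem:code}. We will use the fact that a binomial variable with mean $\nu$ is at least $s$ with probability at most $2^{-s}$ whenever $s\ge2e\nu$.

\medskip
\emph{Part 1: The instances.}
A \emph{node} is a sequence of at most $T$ labels. The nodes form a tree rooted at the empty sequence. A \emph{slot} is a triple $(u,h,\beta)$, where $u$ is a node of depth less than $T$, $h\in\{1,\dots,k\}$ and $\beta\in\{0,1\}$. Let $\iota$ assign an index in $\{1,\dots,m\}$ to each slot.

A \emph{secret} is a sequence $\omega=(c_1,\dots,c_T)\in\mathcal C^T$. It determines the path $u_0,\dots,u_T$, where $u_j$ lists the labels of $c_1,\dots,c_j$. It \emph{selects} the $Tk$ slots $(u_{j-1},h,c_{j,h})$, where $c_{j,h}$ is share $h$ of $c_j$. Put
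\[
G_j=\{\iota(u_{j-1},h,c_{j,h}):h=1,\dots,k\},\qquad S(\omega)=G_1\cup\dots\cup G_T .
\]
Let $w^\omega$ be the indicator vector of $\{u_0,\dots,u_T\}$ among the nodes, and let $y^\omega\in\bbR^m$ be the indicator vector of $S(\omega)$. Let $\mathcal K$ be the convex hull of the points $(w^\omega,y^\omega)$ over all secrets. Thus $\mathcal K$ depends on $\iota$ but on no particular secret. On $\mathcal K$, all coordinates lie in $[0,1]$ and $\|w\|\le2\sqrt T$.

Now fix a secret $\omega$ and define
\begin{align*}
\tilde q_i(w)&=\max\Big\{0,\ \ 2\|w\|-4\sqrt T,\ \ \max_{j:\,i\in G_j}(w_{u_{j-1}}-\gamma)\Big\},\\
q_i(w)&=\min_{w'}\Big\{\tilde q_i(w')+\tfrac4\gamma\|w'-w\|^2\Big\}.
\end{align*}
This is the local smoothing used by \citet{guzman2015}, and the norm term is the usual device for making very large queries uninformative. The function $\tilde q_i$ is convex and $2$-Lipschitz. Hence $q_i$ is convex, $2$-Lipschitz and $(8/\gamma)$-smooth, the minimizing $w'$ is within $\gamma/4$ of $w$, and $\tilde q_i-\gamma/4\le q_i\le\tilde q_i$. On $\mathcal K$ we have $0\le q_i\le1$, and $q_i=0$ if $i\notin S(\omega)$.

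Let $\alpha=\xi C_0/(900\mu T)$ and $r^2=\xi\alpha k/(300\mu T)$. Write the variable as $x=r\,(w,\ y/\sqrt k,\ t/\sqrt k)$ with $y,t\in\bbR^m$. The instance is
\[
a_i(x)=\alpha\,(q_i(w)-y_i-t_i),\qquad
F(x)=\begin{cases}\frac\mu2\|x\|^2+\frac{\xi\alpha}2\sum_it_i&\text{if }(w,y)\in\mathcal K,\ t\ge0,\\ +\infty&\text{otherwise.}\end{cases}
\]

We check Assumption~\ref{as:con}. By \eqref{eq:params}, the smoothness constant of $a_i$ is at most
\[
\frac{8\alpha}{\gamma r^2}=\frac{4.8\cdot10^5\,\mu T^2}{\xi k}\le L_a .
\]
Also $\|\nabla a_i\|^2\le\alpha^2(4+2k)/r^2\le3k\alpha^2/r^2=C_0$. Taking all $t_i=2$ gives strictly feasible points in the domain of $F$, so a multiplier vector $\lambda^*$ exists. At the solution, $t_i=(q_i(w)-y_i)^+\le1$. The Lagrangian cannot decrease when $t_i$ increases, so $\alpha\lambda_i^*\le\xi\alpha/2+\mu r^2/k\le\xi\alpha$.

Finally, $(w,y,t)=(w^\omega,y^\omega,0)$ is feasible and has $\|x\|^2\le3Tr^2$. Therefore
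\begin{equation}\label{eq:Fstar}
F^*\le\xi\alpha k/200 .
\end{equation}

\medskip
\emph{Part 2: An $\epsilon$-solution identifies $u_T$.}
Choose the values of $\iota$ independently and uniformly. Two root-to-leaf paths carry at most $4Tk$ slots in total. Call $\iota$ \emph{good} if, for every two such paths, the number of these slots exceeds the number of their distinct indices by at most $k/100$. This condition is similar to the distance property of tree codes \citep{schulman1996}. Revealing the indices one at a time shows that the excess is dominated by a binomial variable with mean $(4Tk)^2/m\le0.0016k$. Hence $\iota$ fails to be good with probability at most $2^{2bT}2^{-k/100}\le2^{-bT}$.

Let $\iota$ be good and let $S=S(\omega)$. We claim that
\begin{equation}\label{eq:valid}
k\sum_{j=0}^{T-1}w_{u_j}-\sum_{i\in S}y_i\ \ge\ 0.08k\,(1-w_{u_T})\qquad\text{for all }(w,y)\in\mathcal K .
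\end{equation}
It suffices to check this at each $(w^{\omega'},y^{\omega'})$. Let $u_J$ be the last node common to the paths of $\omega$ and $\omega'$. If $J=T$, the claim reads $kT\ge|S\cap S(\omega')|$, which holds. If $J<T$, the two secrets can select common slots only at $u_0,\dots,u_J$. Their words at $u_J$ have different labels, so they select at most $(J+1)k-0.09k$ common slots. Every other element of $S\cap S(\omega')$ is the index of two different slots on the two paths, and there are at most $0.01k$ such indices. Thus $|S\cap S(\omega')|\le(J+1)k-0.08k$, which is \eqref{eq:valid}.

For each $i\in S$, pick one slot selected by $\omega$ with index $i$. If its node is $u_j$, then $q_i(w)\ge w_{u_j}-2\gamma$. At most $0.01k$ selected slots are not picked, so on $\mathcal K$
\[
\sum_{i\in S}q_i(w)\ \ge\ k\sum_{j=0}^{T-1}w_{u_j}-2\gamma kT-0.01k\ =\ k\sum_{j=0}^{T-1}w_{u_j}-0.02k .
\]
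Suppose that $F(x)<\infty$ and $w_{u_T}\le1/2$. Combining the last display with \eqref{eq:valid} gives
\[
F(x)+\frac\xi2\|\bar A(x)\|_1\ \ge\ \frac{\xi\alpha}2\sum_{i\in S}(q_i(w)-y_i)\ \ge\ \frac{\xi\alpha k}{100}.
\]
For an $\epsilon$-solution, \eqref{eq:Fstar} bounds the left side by $\xi\alpha k/200+\frac32\xi\epsilon$. This is impossible, because $\alpha k=\epsilon k\chi/(900T)>300\epsilon$ by \eqref{eq:params}. So every $\epsilon$-solution has $(w,y)\in\mathcal K$ and $w_{u_T}>1/2$.

\medskip
\emph{Part 3: The method does not find $u_T$.}
Say that $x$ \emph{touches} the node $u$ if $\|w\|\le5\sqrt T$ and $w_u>\gamma/2$. A point touches at most $100T/\gamma^2=4\cdot10^6T^3$ nodes. If $x$ does not touch $u$, then
\[
w'_u-\gamma\le\max\{0,\ 2\|w'\|-4\sqrt T\}\qquad\text{whenever }\|w'-w\|\le\gamma/2 .
\]
Deleting terms of untouched nodes from $\tilde q_i$ therefore changes neither $a_i(x)$ nor $\nabla a_i(x)$.

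Fix the seed of the method, and with it the index sequence. Draw $\iota$ as in Part~2, and draw $\omega$ uniformly and independently of $\iota$. Divide the queries into $T$ consecutive blocks of length at most $m/500$. Consider a \emph{modified run}, in which the queries of block $j$ are answered after deleting the terms of $u_j,\dots,u_{T-1}$ from every $\tilde q_i$. We extend the method arbitrarily to inconsistent histories, and regard its output as one more point of block $T$.

Let $I_j$ be the set of positions $h$ such that $\iota(u_{j-1},h,0)$ or $\iota(u_{j-1},h,1)$ is queried in block $j$. Because the index sequence is fixed, $I_j$ is determined by $\iota$ and $c_1,\dots,c_{j-1}$. Its size is dominated by a binomial variable with mean $k/250$, so $|I_j|>k/20$ has probability at most $2^{-k/20}$.

In the modified run, all points of block $j$ are functions of $\iota$, of $c_1,\dots,c_{j-1}$, and of the shares $c_{j,h}$ with $h\in I_j$. Condition on these data. If $|I_j|\le k/20$, then Lemma~\ref{lem:code} shows that $u_j$ is uniform among the $2^b$ children of $u_{j-1}$. A given point of block $j$ then touches $u_j$ or one of its descendants with probability at most $4\cdot10^6T^32^{-b}$. There are at most $mT$ points in all. Hence, except with probability
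\[
2^{-bT}+T2^{-k/20}+4\cdot10^6mT^42^{-b}\le1/10,
\]
the map $\iota$ is good and, for every $j$, no point of block $j$ touches any of $u_j,\dots,u_T$.

On this event, induction over the queries shows that the modified run is the true run. Its output does not touch $u_T$, so by Part~2 it is not an $\epsilon$-solution. Averaging over the seed gives a pair $(\iota,\omega)$ on which the method succeeds with probability at most $1/10$.
\end{proof}

\begin{remark}\label{rem:two}
Corollary~2 of \citet{li2023} uses the weaker requirement $\|\bar A(x)\|_2\le\epsilon$ and $F(x)-F^*\le\sqrt m\,\xi\epsilon$. Such a point is a $\sqrt m\,\epsilon$-solution, so Theorem~\ref{thm:lower} applies with $\chi/\sqrt m$ in place of $\chi$. For $\mu=\xi=L_a=C_0=1$ it gives $\Omega(m^{5/4})$ whenever $\epsilon\le m^{-1/4}$.
\end{remark}

\section{Algorithms and Applications}\label{sec:upper}

We now construct a uniform method that matches Theorem~\ref{thm:lower}. Let $x^0$ be the unconstrained minimizer of $F$, and let $\Pi$ be the largest of
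\[
2,\quad m,\quad \epsilon^{-1},\quad \xi^{\pm1},\quad \mu^{\pm1},\quad L_a^{\pm1},\quad C_0,\quad C_1,\quad \|A(x^0)\|_\infty .
\]
A quantity is \emph{polynomial} if it is at most $\Pi^{O(1)}$, and $\tilde O$ hides powers of $\log\Pi$. A \emph{$\zeta$-minimizer} of a function has value within $\zeta$ of its minimum. All accuracies $\zeta$ below are inverse polynomial.

Until Theorem~\ref{thm:upper}, we multiply the constraints by $2\xi$ and keep the name $a_i$. They are then $L$-smooth with $L=2\xi L_a$, and the multipliers are at most $1/2$. The exact penalty function
\[
\Phi(x)=F(x)+\sum_{i=1}^ma_i(x)^+
\]
has minimum $\Phi^*=F^*$ and satisfies $\Phi(x)-\Phi^*\ge\frac12\sum_ia_i(x)^+$. A $\xi\epsilon$-minimizer of $\Phi$ is thus an $\epsilon$-solution of the original problem. Let $x^*$ be the minimizer of $\Phi$, and define
\[
l_i(x;z)=a_i(z)+\nabla a_i(z)^T(x-z),\qquad D_i(x,z)=a_i(x)-l_i(x;z)\in\left[0,\tfrac L2\|x-z\|^2\right].
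\]
The softplus function $p_\delta(t)=\delta\log(1+e^{t/\delta})$ satisfies
\begin{equation}\label{eq:fenchel}
p_\delta(t)=\lambda t+\delta H(\lambda)+\delta\,\KL(\lambda\,\|\,p_\delta'(t))\qquad\text{for all }\lambda\in[0,1],
\end{equation}
where $H$ is the binary entropy and $\KL\ge0$ is the binary relative entropy. We will also use the following \emph{tangent rule}, which follows from the optimality condition. If $z$ minimizes $V+\varphi$, with $V$ convex and $\varphi$ differentiable, then $z$ minimizes $V+\tilde\varphi$ for every differentiable convex $\tilde\varphi$ with $\nabla\tilde\varphi(z)=\nabla\varphi(z)$.

\subsection{A Partially Smoothed Penalty Reformulation}\label{sub:reform}

The method runs in stages. A stage receives a point $\bar x$ with $\Phi(\bar x)-\Phi^*\le8g$, where $g$ and $1/g$ are polynomial. The ball $\cB$ of radius $R=4\sqrt{g/\mu}$ around $\bar x$ then contains $x^*$. By strong convexity, $\cB$ lies within polynomial distance of $x^0$, so the $a_i$ and their gradients are polynomially bounded on it. Given a polynomial parameter $T\ge1$, set
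\[
\delta=Tg/m,\qquad \Lambda=\log(16eT^2),\qquad N=60T\Lambda^3 .
\]
Smoothing all constraints with this $\delta$ could cause a bias of order $m\delta=Tg$. We therefore keep a partition $P\cup Q$ of the indices, with a point $z_i\in\cB$ for each $i\in P$, and minimize
\begin{equation}\label{eq:Psi}
\Psi(x)=F(x)+\sum_{i\in Q}p_\delta(a_i(x))+\sum_{i\in P}\Big[a_i(x)^++\frac1ND_i(x,z_i)\Big],\qquad x\in\cB .
\end{equation}
We set $\Psi=+\infty$ outside $\cB$. Note that $\Psi\ge\Phi$. Starting from $P=\emptyset$, the stage repeats the following round.
\begin{enumerate}
\item Compute a $\zeta$-minimizer $x$ of $\Psi$. Put $\lambda_i=p_\delta'(a_i(x))$ and $\Gamma=\delta\sum_{i\in Q}H(\lambda_i)$.
\item If $\Gamma\le g$, return $x$.
\item Otherwise move $S=\{i\in Q:\delta H(\lambda_i)\ge\Gamma/(2m)\}$ to $P$, with $z_i=x$ for $i\in S$.
\end{enumerate}

\begin{proposition}\label{prop:stage}
For a small enough inverse polynomial $\zeta$, the stage makes at most $10\Lambda^2$ moves and returns a point with $\Phi(x)-\Phi^*\le3g$.
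\end{proposition}

\begin{proof}
In a given round, let $E=\Psi(x)-\Phi^*\ge0$ and $\rho=\frac1N\sum_{i\in P}D_i(x^*,z_i)$. We first show that
\begin{equation}\label{eq:key}
E+\sum_{i\in Q}\lambda_iD_i(x^*,x)\le\Gamma+\rho+g .
\end{equation}
Suppose that $x$ is the exact minimizer. By \eqref{eq:fenchel} and the tangent rule, it remains a minimizer, with the same value, when each softplus term is replaced by $\delta H(\lambda_i)+\lambda_il_i(\cdot;x)$. Evaluate this function at $x^*$ and use $\lambda_il_i(x^*;x)\le a_i(x^*)^+-\lambda_iD_i(x^*,x)$. This gives \eqref{eq:key} without the term $g$. A $\zeta$-minimizer is within $\sqrt{2\zeta/\mu}$ of the exact one. Both $\Gamma$ and the sum in \eqref{eq:key} are Lipschitz functions of $x\in\cB$ with polynomial constants. So \eqref{eq:key} holds for small $\zeta$. We also require $\zeta\le g/(6\Lambda)$.

Consider a round with $\rho\le g<\Gamma$, in which the right side of \eqref{eq:key} is at most $3\Gamma$. Let $\eta_i=\min(\lambda_i,1-\lambda_i)$, so that $H(\lambda_i)\le\eta_i\log(e/\eta_i)\le2\sqrt{\eta_i}$. For $i\in S$ we have $H(\lambda_i)\ge\Gamma/(2Tg)>1/(2T)$. Hence $\eta_i\ge1/(16T^2)$ and
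\begin{equation}\label{eq:eta}
\lambda_i\ge\eta_i\ge\frac{H(\lambda_i)}{\Lambda}\ge\frac{\Gamma}{2Tg\Lambda}.
\end{equation}
By \eqref{eq:key} and \eqref{eq:eta}, $\sum_{i\in S}D_i(x^*,x)\le6Tg\Lambda$. So the move increases $\rho$ by at most $g/(10\Lambda^2)$.

Next, $p_\delta(a_i(x))-a_i(x)^+=-\delta\log(1-\eta_i)\ge\delta\eta_i$, and $\delta\sum_{i\in S}H(\lambda_i)\ge\Gamma/2$. The move therefore lowers $\Psi(x)$ by at least $\Gamma/(2\Lambda)$. The value $E'$ in the next round satisfies
\[
0\le E'\le E-\frac{\Gamma}{3\Lambda}\le\Big(1-\frac1{9\Lambda}\Big)E .
\]
In particular, $g/(3\Lambda)\le E\le3\Gamma\le3Tg$ in every round of this kind. There can thus be at most $1+9\Lambda\log(9T\Lambda)\le10\Lambda^2$ consecutive rounds of this kind. Since $\rho$ starts at $0$, induction shows that $\rho\le g$ in every round. On termination, \eqref{eq:key} gives $\Phi(x)-\Phi^*\le E\le3g$.
\end{proof}

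\subsection{Algorithms and Complexity}\label{sub:alg}

It remains to minimize \eqref{eq:Psi}. Apart from full passes, all queries are made through the following lemma.

\begin{lemma}\label{lem:sum}
Let $h$ be a known, proper, closed and $\sigma$-strongly convex function with domain in $\cB$, where $\sigma\ge\mu$. Let $\varphi_1,\dots,\varphi_m$ be convex and $L'$-smooth, with $L'$ and their gradients on $\cB$ polynomially bounded. Suppose that one query to $a_i$ evaluates $\nabla\varphi_i$. Then a uniform method finds a $\zeta$-minimizer of $h+\sum_i\varphi_i$ with $\tilde O(m+m\sqrt{L'/\sigma})$ queries, with any prescribed inverse polynomial failure probability.
\end{lemma}

\begin{proof}
For an average of $m$ convex $\bar L$-smooth functions plus a $\sigma$-strongly convex proximal term, Katyusha \citep[Theorem~2.1]{allen2018} reduces the expected gap by a factor $\theta\ge2$ with $O((m+\sqrt{m\bar L/\sigma})\log\theta)$ component gradients. It uses uniform samples and full passes. Here $\bar L=mL'$, and the gap at the minimizer of $h$ is polynomial. Apply Markov's inequality, and simulate each full pass with $\tilde O(m)$ uniform samples.
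\end{proof}

The outer loop is an accelerated proximal point method \citep{monteiro2013,lin2015}. We apply it to majorants in which the hinge terms act only on known affine functions. Let $\Psi_z$ be $\Psi$ with $a_i(x)^+$ replaced by $l_i(x;z)^++D_i(x,z)$ for each $i\in P$. With $D=\sum_{i\in P}D_i$, we have
\begin{equation}\label{eq:sandwich}
\Psi(x)\le\Psi_z(x)\le\Psi(x)+D(x,z).
\end{equation}
The regularizers in \eqref{eq:Psi} make these errors telescope, as in the analysis of relatively smooth problems by \citet{lu2018}.

\begin{lemma}\label{lem:outer}
A $\zeta$-minimizer of $\Psi$ can be found in $\tilde O(N)$ steps. Step $k$ minimizes, to inverse polynomial accuracy, a function
\[
\Theta_k(x)=\Psi_{x_k}(x)+\frac{\sigma_k}2\|x-y_k\|^2,\qquad\sigma_k\ge\mu N^2 .
\]
The exact minimizers $\hat u_k$ of these functions satisfy $\sum_k\|\hat u_k-y_k\|^2=O(R^2/N^2)$.
\end{lemma}

\begin{proof}
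Set $x_0=v_0=\bar x$ and
\[
W_k=(1+\tfrac1N)^kW_0,\qquad w_k=\frac{W_k}N,\qquad B_k=1+\mu W_k,\qquad \sigma_k=\frac{W_{k+1}B_k}{w_k^2}\ge\mu N^2 .
\]
Let $y_k=(W_kx_k+w_kv_k)/W_{k+1}$, let $x_{k+1}$ be the computed minimizer of $\Theta_k$, and put $s_k=\sigma_k(y_k-x_{k+1})$. Let $v_{k+1}$ minimize
\[
\phi_k(u)=\frac{B_k}2\|u-v_k\|^2+w_ks_k^T(u-v_k)+\frac{\mu w_k}2\|u-x_{k+1}\|^2 .
\]
With $\hat x$ the minimizer of $\Psi$, define
\[
\mathcal E_k=W_k(\Psi(x_k)-\Psi(\hat x))+\frac{B_k}2\|\hat x-v_k\|^2+w_kD(\hat x,x_k).
\]
We have $\Psi(\bar x)-\Psi(\hat x)\le(8+T)g+mLR^2/2$. The choice $W_0=\frac12R^2/\big((8+T)g+(mL+\mu)R^2\big)$ therefore gives $\mathcal E_0\le R^2$.

The function $\Theta_k$ remains convex after subtracting $\frac{\sigma_k+\mu}2\|\cdot\|^2+(1+\frac1N)\sum_{i\in P}a_i$. Hence, for $u\in\cB$,
\[
\Theta_k(u)\ge\Theta_k(\hat u_k)+\frac{\sigma_k+\mu}2\|u-\hat u_k\|^2+(1+\tfrac1N)D(u,\hat u_k).
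\]
The last two terms are polynomially Lipschitz in $\hat u_k\in\cB$. We may thus replace $\hat u_k$ by $x_{k+1}$ at the cost of any prescribed inverse polynomial error $\zeta'$. Expanding the squares and using \eqref{eq:sandwich},
\[
\Psi(x_{k+1})+s_k^T(u-x_{k+1})+\frac\mu2\|u-x_{k+1}\|^2+(1+\tfrac1N)D(u,x_{k+1})\le\Psi(u)+D(u,x_k)+\zeta' .
\]
Add $W_k$ times this inequality at $u=x_k$ to $w_k$ times it at $u=\hat x$. Use $w_{k+1}=(1+\frac1N)w_k$, the identity $W_kx_k+w_k\hat x=W_{k+1}y_k+w_k(\hat x-v_k)$, and the bound
\[
\phi_k(\hat x)\ge\frac{B_{k+1}}2\|\hat x-v_{k+1}\|^2-\frac{w_k^2\|s_k\|^2}{2B_k}.
\]
The result is
\[
\mathcal E_{k+1}+\tfrac12W_{k+1}\sigma_k\|x_{k+1}-y_k\|^2\le\mathcal E_k+W_{k+1}\zeta' .
\]
Stop at the first $K$ with $W_K\ge2R^2/\zeta$, so that $K=\tilde O(N)$, and choose $\zeta'\le R^2/(KW_K)$. Then $\mathcal E_K\le2R^2$, and $x_K$ is a $\zeta$-minimizer. Since $W_{k+1}\sigma_k=(N+1)^2B_k\ge N^2$, we also get $\sum_k\|x_{k+1}-y_k\|^2\le4R^2/N^2$. The last claim follows once the steps are solved accurately enough that $\|x_{k+1}-\hat u_k\|^2\le R^2/(KN^2)$.
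\end{proof}

The softplus terms of $\Theta_k$ may have very large curvature. The next lemma shows that this costs only logarithmic factors on a ball where the constraints are affine to within $\delta/4$. Working on such balls is inspired by \citet{carmon2020,carmon2024}. Here we need a linear rate with uniform samples, which we obtain from an iteration on the multipliers.

\begin{lemma}\label{lem:inner}
A uniform method finds a $\zeta$-minimizer of $\Theta_k$, with any prescribed inverse polynomial failure probability, using
\[
\tilde O\Big(\big(1+L\|\hat u_k-y_k\|^2/\delta\big)\big(m+m\sqrt{L/\sigma_k}\big)\Big)\quad\text{queries.}
\]
\end{lemma}

\begin{proof}
\emph{Part 1: One ball.}
Let $d=\sqrt{\delta/(8L)}$, and let $\Theta$ be the restriction of $\Theta_k$ to a ball of radius $d$ centered in the closure of its domain. Write $\Theta=V+\sum_{i\in Q}p_\delta(a_i)$. All sums in this part are over $Q$. Any two points $x,z$ of the ball satisfy $0\le D_i(x,z)\le\delta/4$. Let $z^*$ minimize $\Theta$, with value $\Theta^*$, and put $\hat\lambda_i=p_\delta'(a_i(z^*))$. For $\lambda\in[0,1]^Q$ define
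\[
\mathcal L(x,\lambda)=V(x)+\sum_i[\lambda_ia_i(x)+\delta H(\lambda_i)],\qquad \Delta(\lambda)=\Theta^*-\min_x\mathcal L(x,\lambda).
\]
Given $\lambda$, let $z$ minimize $\mathcal L(\cdot,\lambda)$ and let $u$ minimize
\[
M(x)=V(x)+\sum_i[p_\delta(l_i(x;z))+2\lambda_iD_i(x,z)].
\]
Put $\nu_i=p_\delta'(l_i(u;z))$ and $\lambda'=\frac23\lambda+\frac13\nu$. We show that $\Delta(\lambda')\le\frac56\Delta(\lambda)$.

By \eqref{eq:fenchel} and strong convexity,
\begin{equation}\label{eq:dualgap}
\Delta(\lambda)\ge\delta\sum_i\KL(\lambda_i\,\|\,\hat\lambda_i)+\frac\mu2\|z-z^*\|^2 .
\end{equation}
Relative entropy dominates the squared Hellinger distance, so
\[
\hat\lambda_i-2\lambda_i\le2\big(\hat\lambda_i^{1/2}-\lambda_i^{1/2}\big)^2\le2\KL(\lambda_i\,\|\,\hat\lambda_i).
\]
The tangent rule gives $\mathcal L(\cdot,\hat\lambda)\ge\Theta^*$. Using \eqref{eq:fenchel} and \eqref{eq:dualgap}, we obtain
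\[
M(u)\ge\mathcal L(u,\hat\lambda)-\sum_i(\hat\lambda_i-2\lambda_i)D_i(u,z)\ge\Theta^*-\tfrac12\Delta(\lambda).
\]
The tangent rule at $u$ and at $z$ now gives, for all $x$,
\begin{align*}
V(x)+\sum_i[\nu_il_i(x;z)+\delta H(\nu_i)+2\lambda_iD_i(x,z)]&\ge\Theta^*-\tfrac12\Delta(\lambda),\\
V(x)+\sum_i[\lambda_il_i(x;z)+\delta H(\lambda_i)]&\ge\Theta^*-\Delta(\lambda).
\end{align*}
Combine these with weights $\frac13$ and $\frac23$. Since $l_i+D_i=a_i$, $l_i\le a_i$ and $H$ is concave, the left side is at most $\mathcal L(x,\lambda')$. This proves $\Delta(\lambda')\le\frac56\Delta(\lambda)$.

After full passes at $x_k$ and $z$, both minimizations have the form of Lemma~\ref{lem:sum} with $\sigma=\sigma_k$. Each $\varphi_i$ is $a_i$ times a known weight in $[0,2]$, so $L'=2L$.

Suppose that both are solved only to accuracy $\zeta'$. Up to polynomial factors, $z$ moves by $\zeta'^{1/2}$, so $M$ changes uniformly by $\zeta'^{1/2}$, and $u$ and $\lambda'$ move by $\zeta'^{1/4}$. Since $|H(s)-H(t)|\le2|s-t|^{1/2}$, the computed vector satisfies
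\[
\Delta(\lambda')\le\tfrac56\Delta(\lambda)+\Pi^{O(1)}\zeta'^{1/8}.
\]
This holds from every $\lambda$, and $\Delta(0)$ is polynomial. Thus $\tilde O(1)$ iterations bring $\Delta(\lambda)$ below any prescribed inverse polynomial. For the final $\lambda$, the function $\Theta-\mathcal L(\cdot,\lambda)$ is polynomially Lipschitz, so a $\zeta'$-minimizer $z$ of $\mathcal L(\cdot,\lambda)$ has $\Theta(z)-\Theta^*\le\zeta'+\Pi^{O(1)}\|z-z^*\|$. By \eqref{eq:dualgap}, this is as small as required.

\medskip
\emph{Part 2: Moving the ball.}
We use the ball-proximal iteration; see \citet{gruntkowska2025}. Let $u^0$ be the projection of $y_k$ onto the closure of the domain of $\Theta_k$, so that $\|u^0-\hat u_k\|\le\|y_k-\hat u_k\|$. Let $u^{j+1}$ be the output of Part~1 on the ball centered at $u^j$, and let $z^*$ be the exact minimizer on that ball.

We stop if $\|u^{j+1}-u^j\|\le d/2$. For sufficient accuracy in Part~1, $z^*$ is then interior to the ball, so $z^*=\hat u_k$ and we are done. In any case $\theta(u^j-z^*)\in\partial\Theta_k(z^*)$ for some $\theta\ge0$. This gives $(u^j-z^*)^T(\hat u_k-z^*)\le0$, also when $\theta=0$, because then $z^*=\hat u_k$. Hence
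\[
\|z^*-\hat u_k\|^2\le\|u^j-\hat u_k\|^2-\|z^*-u^j\|^2 .
\]
Again for sufficient accuracy, each iteration that does not stop lowers $\|u^j-\hat u_k\|^2$ by at least $d^2/8$. So at most $1+8\|y_k-\hat u_k\|^2/d^2$ balls are used.
\end{proof}

We return to the original scaling of the constraints.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:obj} and~\ref{as:con}, there are uniform methods that return an $\epsilon$-solution with probability at least $9/10$ after
\[
\text{(a)}\ \ \tilde O\big(m+m(m\kappa)^{1/4}+m\sqrt\kappa\big)
\qquad\text{and}\qquad
\text{(b)}\ \ \tilde O\big(m+m(m\chi)^{1/3}+m\sqrt{\kappa+\xi C_1/\mu}\big)
\]
queries, respectively.
\end{theorem}

\begin{proof}
Start from $\bar x=x^0$ with $8g=\Phi(x^0)-F(x^0)$, which bounds $\Phi(x^0)-\Phi^*$. While $8g>\xi\epsilon$, run a stage and halve $g$. By Proposition~\ref{prop:stage}, this produces an $\epsilon$-solution after minimizing $\tilde O(1)$ functions \eqref{eq:Psi}. We bound the cost of one such minimization. Recall that $T\le N=\tilde O(T)$.

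For (a), combine Lemmas~\ref{lem:outer} and~\ref{lem:inner}. Since $LR^2/(N^2\delta)=O(m\kappa/T^3)$ and $L/\sigma_k\le2\kappa/T^2$, the cost is
\[
\tilde O\Big(\Big(T+\frac{m\kappa}{T^3}\Big)\Big(m+\frac{m\sqrt\kappa}{T}\Big)\Big).
\]
Take $T=1+(m\kappa)^{1/4}$.

For (b), apply Lemma~\ref{lem:sum} directly to each $\Theta_k$. Proposition~3 of \citet{li2023} states that $p_\delta\circ a$ is $(L_a+C_1/4+C_0/(4\delta))$-smooth if $a$ satisfies the first two parts of Assumption~\ref{as:con}. For the rescaled constraints this gives $L'=O(\xi L_a+\xi C_1+\xi^2C_0/\delta)$, where $\delta\ge T\xi\epsilon/(8m)$. The $\tilde O(N)$ steps therefore cost
\[
\tilde O\Big(mT+m\sqrt{\kappa+\xi C_1/\mu}+m\sqrt{m\chi/T}\Big).
\]
Take $T=1+(m\chi)^{1/3}$.

In both cases Lemma~\ref{lem:sum} is called polynomially often. A union bound gives the success probability, and we abort any run that exceeds the stated budget.
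\end{proof}

Comparing Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following. The hard instances have $\|A(x^0)\|_\infty\le\xi C_0/\mu$, and $\Pi$ does not involve the dimension, so the logarithmic factors conceal no further loss on them.

\begin{corollary}\label{cor:tight}
Let $\tau=\min\{(m\kappa)^{1/4},(m\chi)^{1/3}\}$. Suppose that $\tau$ exceeds a universal constant and that $\sqrt{\kappa+\xi C_1/\mu}\le\tau\le m^{1/3}$. Then the worst-case number of queries needed to find an $\epsilon$-solution with probability $9/10$ is $\tilde\Theta(m\tau)$, both for uniform and for oblivious methods. In particular, for fixed $\mu,\xi,L_a,C_0,C_1$ and any $\epsilon\le1$, it is $\tilde\Theta(m^{5/4})$ as $m\to\infty$.
\end{corollary}

When $\epsilon$ is small enough that $\tau=(m\kappa)^{1/4}$, part (a) of Theorem~\ref{thm:upper} suffices and $C_1$ plays no role. The bounds then match for $C/m\le\kappa\le m^{1/3}$. By Remark~\ref{rem:two}, they also match at high accuracy for the $2$-norm criterion of \citet{li2023}.

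\begin{remark}
The analysis of this section uses the multipliers only to pass from $\Phi$ to \eqref{eq:problem}, and it never uses feasibility of the minimizer of $\Phi$. It therefore extends to $\mu=0$. Suppose that a solution lies within distance $R_0$ of a given point $x'$, and add $\xi\epsilon\|x-x'\|^2/(2R_0^2)$ to $F$. A $(\xi\epsilon/2)$-minimizer of the resulting penalty function is an $\epsilon$-solution. The bound in Theorem~\ref{thm:upper}(a) then holds with $\kappa=L_aR_0^2/\epsilon$, where $\Pi$ refers to the regularized problem.
\end{remark}

\section{Conclusion}

For strongly convex problems with many smooth constraints and constant problem parameters, uniform sampling needs $\tilde\Theta(m^{5/4})$ constraint evaluations. A partially smoothed softplus penalty removes the polynomial dependence on the accuracy, and no oblivious method can lower the exponent of $m$. In particular, such methods cannot reach the finite-sum rate that is available when the multipliers are known. Our bounds are not matched here for $\kappa>m^{1/3}$. The lower bound does not apply to methods that choose indices adaptively, and it uses a very high-dimensional polyhedral term $\psi$. It would be interesting to know whether it persists for a quadratic objective in polynomial dimension, and whether the upper bound can be attained with inexpensive steps.

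\end{document}
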